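# Near-Optimal Evaluation Complexity of Common Solutions to Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to solve $N\ge2$ unrelated maximal monotone variational inequalities in Hilbert space to accuracy $\varepsilon$, when they have a common solution in the unit ball. An evaluation is one, possibly inexact, resolvent step for one inequality. We determine three complexities up to logarithmic factors, in the worst case over the dimension. Making every gap small takes $N\varepsilon^{-1}+\varepsilon^{-2}$ evaluations deterministically and $N\varepsilon^{-2/3}+\varepsilon^{-2}$ with randomization. Making every residual small takes $N\varepsilon^{-2/3}+\sqrt N\varepsilon^{-2}$ evaluations with randomization. Thus strong common solutions can be polynomially harder than weak ones. As an application, we lower the deterministic cost of minimizing the maximum of $N$ convex $1$-Lipschitz functions on the unit ball from $N\varepsilon^{-2}$ to the optimal $N\varepsilon^{-1}+\varepsilon^{-2}$, again up to logarithms.

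**Keywords:** Convex feasibility · Hilbert space · Hybrid method · Maximal monotone mapping · Oracle complexity · Variational inequality

**MSC:** 47H05 · 47J20 · 47J25 · 90C60

## 1 Introduction

This paper concerns the *Common Solutions to Variational Inequalities Problem* (CSVIP) of Censor, Gibali, Reich and Sabach [6].

**Problem 1.1** *Let $\mathcal H$ be a real Hilbert space. Given mappings $A_i:\mathcal H\to2^{\mathcal H}$ and closed convex sets $K_i\subseteq\mathcal H$, $i=1,\dots,N$, find $x^*\in\bigcap_iK_i$ for which there are $u_i^*\in A_ix^*$ with*
$$\langle u_i^*,x-x^*\rangle\ge0\quad\text{for all }x\in K_i,\ i=1,\dots,N.$$

Put $M_i:=A_i+\mathcal N_{K_i}$, where $\mathcal N_{K_i}$ is the normal cone mapping. The solution set is $F=\bigcap_iM_i^{-1}(0)$. We assume that each $M_i$ is maximal monotone, with resolvent $J_i:=(I+M_i)^{-1}$, and that $F$ meets the closed unit ball. If a bound on the distance from the starting point to $F$ is known, the latter is a normalization.

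A method learns about the problem through *calls*. A call specifies $i$ and $v\in\mathcal H$, and returns a pair $(y,a)$, depending only on $(i,v)$, such that
$$a\in M_iy,\qquad\|v-y-a\|\le\tfrac14\|a\|.\tag{1.1}$$

**Example 1.2 (Set-valued mappings)** The exact step $y=J_iv$, $a=v-y$ satisfies (1.1).

**Example 1.3 (Lipschitz mappings)** Let $A_i:\mathcal H\to\mathcal H$ be monotone and Lipschitz, scaled to have constant $1/5$. Tseng's step [17],
$$y=P_{K_i}(v-A_iv),\qquad a=v-y-A_iv+A_iy,$$
gives $a\in M_iy$ and $\|v-y-a\|\le\frac15\|v-y\|$, which implies (1.1). So a call costs one projection and two values of $A_i$.

This covers the monotone, Hausdorff–Lipschitz mappings of [6], which are necessarily single-valued. Indeed, given $u,u'\in A_ix$, choose $v_t\in A_i(x+t(u'-u))$ tending to $u$ as $t\downarrow0$. Then $\langle v_t-u',u'-u\rangle\ge0$, so $u=u'$.

We measure accuracy by the *residual* and the *restricted Minty gap*,
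$$r_i(u):=\|u-J_iu\|,\qquad g_i(u):=\sup\{\langle b,u-z\rangle:\ b\in M_iz,\ \|z+b\|\le2\}.$$
A point $u$ of the unit ball is a **strong $\varepsilon$-solution** if $\max_ir_i(u)\le\varepsilon$, and a **weak $\varepsilon$-solution** if $\max_ig_i(u)\le\varepsilon$.

The *complexity* of either task is the least number of calls that suffices for all instances in all Hilbert spaces. A randomized method must succeed with probability at least $1/2$ on each instance. Query points and computations between calls are unrestricted. Throughout, $\Lambda:=\log_2(8N)$. Our main result is the following.

**Theorem 1.4** *There is an absolute constant $\varepsilon_0>0$ such that, for $N\ge2$ and $0<\varepsilon\le\varepsilon_0$, the complexities satisfy the following bounds, up to absolute constant factors.*

| Solution | Methods | Lower bound | Upper bound |
|---|---|---|---|
| weak | deterministic | $N\varepsilon^{-1}+\varepsilon^{-2}$ | $\Lambda^{1/2}N\varepsilon^{-1}+\Lambda^2\varepsilon^{-2}$ |
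| weak | randomized | $N\varepsilon^{-2/3}+\varepsilon^{-2}$ | $\Lambda^{2/3}N\varepsilon^{-2/3}+\varepsilon^{-2}$ |
| strong | randomized | $N\varepsilon^{-2/3}+\sqrt N\varepsilon^{-2}\log^{-7/2}(1/\varepsilon)$ | $\Lambda^2(N\varepsilon^{-2/3}+\sqrt N\varepsilon^{-2})$ |

Up to logarithms, a weak solution of $\varepsilon^{-1}$ unrelated inequalities therefore costs no more than a weak solution of two. With randomization the same holds for $\varepsilon^{-4/3}$ inequalities. For that value of $N$, weak solutions cost about $\varepsilon^{-2}$ calls and strong solutions about $\varepsilon^{-8/3}$. This separation already occurs in the setting of Example 1.3.

Subsection 1.1 discusses earlier work, and Section 2 collects three elementary facts. We prove the upper bounds in Section 3 and the lower bounds in Section 4. Section 5 gives applications, including strong convergence to the nearest solution.

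### 1.1 Relation with previous work

1. The algorithm of [6] evaluates all $N$ mappings and projects onto the intersection of $N+1$ half-spaces at every iteration. No rate is stated there, but its inequalities (3.15) and (3.18) readily give $O(N\varepsilon^{-2})$ evaluations. Its authors raise the question of the computational cost of their strongly convergent process. We keep the hybrid principle, in the shrinking form of Takahashi, Takeuchi and Kubota [16]. Relative error conditions such as (1.1) are due to Solodov and Svaiter [15].

2. For $N=1$, Halpern's iteration reaches residual $\varepsilon$ with $O(1/\varepsilon)$ resolvent evaluations [11], which is optimal [14]. For a zero of the *average* of $N$ mappings, variance reduction gives order $N+\sqrt N/\varepsilon$ [3, 19]. That guarantee concerns the residual of the average, not the individual residuals.

3. The closest results concern the maximum of $N$ convex Lipschitz functions. Carmon, Jambulapati, Jin and Sidford [5] proved the randomized lower bound $N\varepsilon^{-2/3}$. Asi et al. [1] attained $N\varepsilon^{-2/3}+\varepsilon^{-2}$ up to logarithms, using ball acceleration and multilevel Monte Carlo. Their methods need values and subgradients of convex functions. Our oracle does not supply these for $g_i$, and $r_i$ need not be convex. For deterministic methods, the best earlier bound known to us for that problem is $O(N\varepsilon^{-2})$; see the comparisons in [5, 9].

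4. Our randomized control uses multiplicative reweighting of constraints, as in Clarkson [8]. Ordering components by vector balancing appears, for gradients of smooth sums, in Lu, Guo and De Sa [12]. Here we balance the errors in the positions at which the components have been evaluated.

5. Claim 4.2 adapts the resisting oracle of Woodworth and Srebro [18]. Claim 4.3 follows the zero-respecting approach of [4], and Claim 4.4 uses the signed shift of [14]. Chains with randomly assigned links come from [5]. The factor $\sqrt N$ comes from the nonlinear shortcuts that we add to such a chain.

## 2 Preliminaries

We use standard facts about resolvents from [2]. For a pair satisfying (1.1), put
$$H(y,a):=\{z:\langle a,z-y\rangle\le0\}.$$
This set contains $F$, by monotonicity. Also, (1.1) gives
$$\langle a,v-y\rangle\ge\tfrac34\|a\|^2,\qquad\|v-y\|\le\tfrac54\|a\|.\tag{2.1}$$

**Claim 2.1** *The function $g_i$ is convex and $3$-Lipschitz. Let $\|x\|\le1$, let $(y,a)$ answer the call $(i,x)$, and put $\delta:=\operatorname{dist}(x,H(y,a))$. Then*
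$$\max\{r_i(x)^2,\operatorname{dist}(x,K_i)\}\le g_i(x)\le12\delta,\qquad r_i(x)\le2\delta.$$

**Proof.** Both $J_i$ and $I-J_i$ are nonexpansive. Comparison with a solution in the unit ball shows that the pairs defining $g_i$ have $\|b\|\le3$ and $\|z\|\le4$. This gives the first assertion.

By (2.1), $\|a\|\le\frac43\delta$ and $\|x-y\|\le\frac53\delta$. Since $\langle a,y-x\rangle\le0$, monotonicity yields
$$\langle b,x-z\rangle\le\langle b,x-y\rangle+\langle a,y-z\rangle\le3\|x-y\|+5\|a\|\le12\delta.$$
Since $r_i(y+a)=\|a\|$, we have $r_i(x)\le\frac54\|a\|\le2\delta$.

Finally, for $\|e\|\le1$ and $z=J_i(x+e)\in K_i$, we have $g_i(x)\ge\|x-z\|^2+\langle e,x-z\rangle$. Take $e=0$, and then, if $x\notin K_i$, the unit vector along $x-P_{K_i}x$. ∎

If $x_t=P_{D_t}0$ for decreasing closed convex sets $D_t$, the projection inequality gives
$$\|x_t-x_s\|^2\le\|x_t\|^2-\|x_s\|^2\qquad(s\le t).\tag{2.2}$$

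Let $n=2^{L-1}$. The *dyadic intervals* are obtained from $\{1,\dots,n\}$ by repeated halving, so each index belongs to $L$ of them. For $c_1,\dots,c_n\in\mathcal H$, put
$$E(c):=\sum_{I\text{ dyadic}}\Big\|\sum_{t\in I}c_t\Big\|^2.$$
The next estimate is of Rademacher–Menshov type.

**Claim 2.2** *Let $x_1,\dots,x_n$ satisfy (2.2), and suppose that $\|x_n\|^2-\|x_1\|^2\le\phi$ and $\|x_1-u\|^2\le\phi$. Then*
$$\sum_t\langle c_t,x_t-u\rangle\le\sqrt{L\phi E(c)}.$$

**Proof.** Put $h_I=x_1-u$ for the largest interval. For any other $I$, with parent $I'$, put $h_I=x_{\min I}-x_{\min I'}$. Then $x_t-u=\sum_{I\ni t}h_I$. By (2.2), the sum of $\|h_I\|^2$ over the intervals of any one length is at most $\phi$. Apply the Cauchy–Schwarz inequality to $\sum_I\langle\sum_{t\in I}c_t,h_I\rangle$. ∎

For $s\in\mathcal H^N$, write $|s|:=(\sum_i\|s_i\|^\Lambda)^{1/\Lambda}$ and
$$b_i(s):=\|s_i\|^{\Lambda-2}s_i/|s|^{\Lambda-1},\qquad b_i(0):=0.$$
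Hölder's inequality gives $\sum_i\|b_i(s)\|\le N^{1/\Lambda}\le2$. We need the familiar smoothness of this norm.

**Claim 2.3** *For $s,h\in\mathcal H^N$,*
$$|s+h|^2\le|s|^2+2|s|\sum_i\langle b_i(s),h_i\rangle+\Lambda|h|^2.$$

**Proof.** Let $f(t)=|s+th|^\Lambda$. Differentiation and Hölder's inequality give $f''\le\Lambda(\Lambda-1)f^{1-2/\Lambda}|h|^2$. If $f$ has no zero, this implies $(f^{2/\Lambda})''\le2\Lambda|h|^2$. If $f(t_0)=0$, then $f^{2/\Lambda}=(t-t_0)^2|h|^2$, and the same bound holds. Now use Taylor's formula. ∎

## 3 The algorithm

We describe the algorithm for general separating half-spaces. To **probe** an index $i$ at $x$ is to compute a set $C_i(x)$, which is a closed half-space or $\mathcal H$. Its **depth** is $\delta_i(x):=\operatorname{dist}(x,C_i(x))$.

The algorithm maintains a closed convex set $D$ and the iterate $x=P_D0$. To **cut** with $i$ is to replace $D$ by $D\cap C_i(x)$ and update $x$. To **settle** $i$ is to probe it and, as long as $\delta_i(x)>\rho$, to cut with it and probe it again. The **gain** of a part of the run is the increase of $\|x\|^2$ during that part.

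**Algorithm 3.1**

**Initialization:** Choose an integer $w\ge1$ and numbers $\rho,d>0$. Set $D=\mathcal H$.

**Iterative step (an epoch):** Perform sweeps $k=1,\dots,w$, all of one of the two kinds below. Sweep $k$ selects an iterate $p_k$ and *records*, for each $i$, an iterate $x_{ik}$ at which $i$ was probed during the sweep, with its depth $\delta_{ik}$. If the gain of the epoch is at most $wd^2$, stop and return $u=\frac1w\sum_kp_k$. Otherwise keep $D$ and begin a new epoch.

**Deterministic sweep.** Let $s_i=\sum_{j<k}(x_{ij}-p_j)$, $b_i=b_i(s)$ and $b_0=-\sum_{i=1}^Nb_i$. Let $n$ be the power of two in $(2N,4N]$. Choose a list $i(1),\dots,i(n)$, in which each $i\in\{0,\dots,N\}$ occurs $n_i\ge1$ times, such that
$$E(c)\le64\Lambda/N,\qquad\text{where }c_t:=b_{i(t)}/n_{i(t)}.\tag{3.1}$$
For $t=1,\dots,n$, settle $i(t)$, doing nothing if $i(t)=0$, and denote the resulting iterate by $\xi_t$. Let $x_{ik}$ minimize $\langle b_i,\cdot\rangle$ over $\{\xi_t:i(t)=i\}$, and put $p_k=x_{0k}$.

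**Randomized sweep.** Put $\theta=\rho\sqrt{w/\Lambda}$. Let $\pi$ be the probability vector with $\pi_i$ proportional to $2^{\sum_{j<k}\ell_{ij}}$, where the losses $\ell_{ij}$ are defined below. Repeat the following *trial* until the sweep ends.

- With probability $N/(N+1)$, draw $i$ from $\pi$, probe it and cut with it.
- Otherwise put $p=x$ and probe every index at $p$. If $\sum_i\pi_i\delta_i(p)^2>\rho^2$, end the trial. If not, proceed as follows.
  - Call $i$ *late* if $\delta_i(p)>\theta$. Record $x_{ik}=p$ for the other indices.
  - Settle the late indices one after another, recording each at the iterate where it is settled.
  - If now $\|x\|^2-\|p\|^2\le d^2$, end the sweep with $p_k=p$ and $\ell_{ik}=\min\{1,\delta_i(p)^2/\theta^2\}$. Otherwise discard these records and keep the cuts.

The algorithm does not wait for an iterate that satisfies all the inequalities. Each inequality is nearly satisfied at its own recorded points, and the sweeps keep the averages of these points close to one another.

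**Condition 3.2** *Every $C_i(x)$ contains $F$, and $F$ meets the unit ball. The maps $x\mapsto C_i(x)$ do not change during a sweep.*

**Condition 3.3** *There are convex $1$-Lipschitz functions $e_i$ such that, in every sweep, $e_i\le\delta_i$ on the unit ball.*

**Theorem 3.4** *Assume Conditions 3.2 and 3.3, and let $0<\varepsilon\le1$. For suitable parameters, Algorithm 3.1 returns a point $u$ of the unit ball with $\max_ie_i(u)\le\varepsilon$. The number of probes is*
$$O(\Lambda^{1/2}N\varepsilon^{-1}+\Lambda^2\varepsilon^{-2})\tag{3.2}$$
*with deterministic sweeps. With randomized sweeps, its expectation is*
$$O(\Lambda^{2/3}N\varepsilon^{-2/3}+\varepsilon^{-2}).\tag{3.3}$$

For the CSVIP, take $C_i(x)=H(y,a)$, where $(y,a)$ answers the call $(i,x)$. By Claim 2.1, the theorem applies with $e_i=g_i/12$.

Residuals need not be convex, so for strong solutions we use **shifted probes**. Let $w=2^{L-1}$, and let $(y_{ij},a_{ij})$ be the answer belonging to the record of $i$ in sweep $j$ of the current epoch. In sweep $k$, put
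$$o_{ik}:=\frac1L\sum_{I\ni k}\ \sum_{j\in I,\ j<k}a_{ij},\tag{3.4}$$
where $I$ runs over the dyadic intervals of $\{1,\dots,w\}$. Set $C_i(x)=H(y,a)$, where $(y,a)$ now answers the call $(i,x-o_{ik})$. Condition 3.2 still holds.

**Theorem 3.5** *Let $0<\varepsilon\le1$. With randomized sweeps, shifted probes and suitable parameters, Algorithm 3.1 returns a strong $\varepsilon$-solution of the CSVIP. The expected number of calls is $O(\Lambda^2(N\varepsilon^{-2/3}+\sqrt N\varepsilon^{-2}))$.*

In both theorems the output is always correct. Markov's inequality turns the expected costs into the upper bounds of Theorem 1.4.

The proofs rest on four claims. Under Condition 3.2, all iterates lie in the unit ball, so the total gain is at most $1$. By (2.2), a cut of depth $\delta$ gains at least $\delta^2$. Hence there are at most $\rho^{-2}$ cuts of depth greater than $\rho$. For a completed epoch, let $\Phi$ be its gain, and put
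$$S_i:=\sum_{k=1}^w(x_{ik}-p_k),\qquad\Delta_i:=\sum_{k=1}^w\delta_{ik}^2.$$

**Claim 3.6** *Deterministic sweeps are well defined. An epoch of them uses at most $4Nw+\rho^{-2}$ probes, and*
$$\Delta_i\le w\rho^2,\qquad\|S_i\|\le16\Lambda\sqrt{w/N}+2\sqrt\Lambda.$$

**Proof.** We have $\sum_{i=0}^N\|b_i\|\le4$ and $n\ge2N+1$. So there are positive integers $n_i\ge N\|b_i\|/4$ with sum $n$. The resulting vectors $c_t$ have sum zero and norms at most $4/N$.

In a uniformly random order, distinct $c_t$ have nonpositive expected inner product, because their sum is zero. The expected squared norm of $\sum_{t\in I}c_t$ is thus at most $16|I|/N^2$. There are at most $\Lambda$ dyadic lengths, so the mean of $E(c)$ is at most $16n\Lambda/N^2\le64\Lambda/N$. Some order therefore satisfies (3.1), and finding it takes no calls.

Every probe in a settling, except the last, leads to a cut of depth greater than $\rho$. The last has depth at most $\rho$. This gives the probe count and the bound on $\Delta_i$.

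Let $\phi_k$ be the gain of sweep $k$, and put $h_i=x_{ik}-p_k$. By (2.2), $|h|^2\le4\phi_k$. The choice of the records and Claim 2.2 give
$$\sum_{i=1}^N\langle b_i,h_i\rangle=\sum_{i=0}^N\langle b_i,x_{ik}\rangle\le\sum_t\langle c_t,\xi_t-\xi_1\rangle\le8\Lambda\sqrt{\phi_k/N}.$$
By Claim 2.3, the sweep increases $|s|^2$ by at most $16\Lambda|s|\sqrt{\phi_k/N}+4\Lambda\phi_k$. Let $Z$ be the largest value of $|s|$ in the epoch, including its final value. Since $\sum_k\phi_k\le1$, summation gives
$$Z^2\le16\Lambda Z\sqrt{w/N}+4\Lambda.$$
The claim follows because $\|S_i\|\le Z$. ∎

**Claim 3.7** *An epoch of randomized sweeps satisfies $\Delta_i\le4w\rho^2$ and $\|S_i\|\le3\Lambda d$.*

**Proof.** At the end of sweep $k$ we have $\sum_i\pi_i\ell_{ik}\le\rho^2/\theta^2=\Lambda/w$. Since $2^\ell\le1+\ell$ on $[0,1]$, each sweep multiplies the sum of the weights $2^{\sum_j\ell_{ij}}$ by at most $1+\Lambda/w$. This sum starts at $N$, so it never exceeds $Ne^\Lambda$. Hence $\sum_k\ell_{ik}\le3\Lambda$ for every $i$.

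In particular, $i$ is late at most $3\Lambda$ times. When it is late, $\delta_{ik}\le\rho$, and $\|x_{ik}-p_k\|\le d$ by (2.2). Otherwise $x_{ik}=p_k$ and $\delta_{ik}^2=\theta^2\ell_{ik}$. Thus $\|S_i\|\le3\Lambda d$ and $\Delta_i\le w\rho^2+3\Lambda\theta^2=4w\rho^2$. ∎

**Claim 3.8** *With randomized sweeps, the expected number of probes in the whole run is $O(\rho^{-2}+Nw+Nd^{-2})$.*

**Proof.** Every completed epoch that does not stop the run gains more than $wd^2$. So at most $w+d^{-2}$ sweeps are completed.

Consider a trial which starts with $\sum_i\pi_i\delta_i(x)^2>\rho^2$. Its conditional expected gain is at least $\rho^2/2$. The expected number of such trials is therefore at most $2\rho^{-2}$.

Any other trial, with conditional probability at least $1/(N+1)$, completes a sweep or gains more than $d^2$. This can happen at most $w+2d^{-2}$ times. The expected number of these trials is thus at most $(N+1)(w+2d^{-2})$.

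At most $\rho^{-2}$ probes lead to cuts during settling. Apart from these, a trial uses one probe with probability $N/(N+1)$ and at most $2N$ otherwise, so at most three on average. ∎

**Proof of Theorem 3.4.** Take $\rho=\varepsilon/4$ and $d=w^{-1/2}$, so that the first epoch is the last. The average of the $x_{ik}$ is $u+S_i/w$. By Condition 3.3 and Claims 3.6 and 3.7,
$$e_i(u)\le\frac1w\sum_k\delta_{ik}+\frac{\|S_i\|}w\le\frac\varepsilon2+\frac{\|S_i\|}w.$$
The last term is at most $\varepsilon/2$ if
$$w=\left\lceil\max\left\{\frac{8\sqrt\Lambda}{\varepsilon},\frac{(64\Lambda)^2}{N\varepsilon^2}\right\}\right\rceil
\quad\text{or}\quad w=\left\lceil(6\Lambda/\varepsilon)^{2/3}\right\rceil,$$
in the deterministic and randomized cases, respectively. Claims 3.6 and 3.8 give (3.2) and (3.3). ∎

**Claim 3.9** *With shifted probes and $\sigma:=\sqrt{2\Delta_i}$,*
$$r_i(u)\le\|S_i\|/w+6\sigma+\big(L\sigma\sqrt\Phi/w\big)^{1/2}.$$

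**Proof.** We drop the index $i$. Applying (2.1) with $v=x_k-o_k$ gives
$$\langle a_k,o_k\rangle+\tfrac34\|a_k\|^2\le\langle a_k,x_k-y_k\rangle\le\delta_k\|a_k\|\le\delta_k^2+\tfrac14\|a_k\|^2.$$
Let $E_k=E(a_1,\dots,a_k,0,\dots,0)$. By (3.4),
$$E_k-E_{k-1}=L\big(2\langle a_k,o_k\rangle+\|a_k\|^2\big)\le2L\delta_k^2.$$
Hence $E_k\le L\sigma^2$ for all $k$. Convexity of the squared norm gives
$$\|o_k\|^2\le E_{k-1}/L\le\sigma^2,\qquad\|o_k+a_k\|^2\le E_k/L\le\sigma^2.$$
Thus $\|a_k\|\le2\sigma$, and (1.1) gives $\|x_k-y_k\|\le\frac32\sigma$.

By (2.2), any two iterates of the epoch are within $\sqrt\Phi$ of each other, so $\|x_1-u\|^2\le\Phi$. Claim 2.2 now yields
$$\frac1w\sum_k\langle a_k,y_k-u\rangle\le\frac{L\sigma\sqrt\Phi}{w}+3\sigma^2.$$

Let $b=u-Ju$, so that $b\in M(u-b)$. Monotonicity gives $\langle a_k-b,y_k-u+b\rangle\ge0$. Averaging over $k$, we obtain
$$\|b\|^2\le\frac{L\sigma\sqrt\Phi}{w}+3\sigma^2+\|b\|\left(\frac72\sigma+\frac{\|S\|}w\right).$$
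Solving this quadratic inequality proves the claim, since $\frac72+\sqrt3<6$. ∎

**Proof of Theorem 3.5.** Let $w$ be the largest power of two not exceeding $\min\{N^{1/4},\varepsilon^{-2/3}\}$. Then $L\le\Lambda$. Put
$$\rho=\frac{\varepsilon}{25w},\qquad d=\frac{\varepsilon w}{25\Lambda}.$$
In the last epoch $\Phi\le wd^2$, and Claim 3.7 gives $\sigma\le3\rho\sqrt w$. By Claims 3.7 and 3.9,
$$r_i(u)\le3\Lambda d/w+18\rho\sqrt w+\sqrt{3\Lambda\rho d}\le\varepsilon.$$
By Claim 3.8, the expected cost is $O(w^2\varepsilon^{-2}+Nw+\Lambda^2Nw^{-2}\varepsilon^{-2})$, which has the stated order. ∎

## 4 Lower bounds

**Theorem 4.1** *The lower bounds of Theorem 1.4 hold for exact resolvent calls in Euclidean spaces of sufficiently large dimension, depending on $N$ and $\varepsilon$.*

It suffices to prove each term separately. We divide the proof into six claims.

**Claim 4.2** *For $N\ge5$, a deterministic method needs $\Omega(N/\varepsilon)$ calls to find $u$ with $\max_i\operatorname{dist}(u,K_i)\le\varepsilon$, even if all $A_i=0$. By Claim 2.1, the same holds for weak solutions.*

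**Proof.** Let $m=\lfloor(N-1)/2\rfloor$, and let $B$ be the largest integer with $B+1<1/(3\varepsilon)$. Besides index $1$, take two groups of $m$ indices, called even and odd. Any remaining set is the whole space.

We construct orthonormal vectors $q_0,\dots,q_B$, and write $x_k=\langle x,q_k\rangle$. Put $h=(B+1)^{-1/2}$ and
$$K_1=\{x:x_0=h\},\qquad K_i=\{x:x_{k-1}=x_k\text{ for all }k\in R_i\},$$
where the elements of $R_i$ have the parity of the group of $i$. All these sets contain the unit vector $h\sum_kq_k$.

Fix $q_0$, and divide the calls into $B$ rounds of $\lfloor m/2\rfloor$ calls. After round $k$, put $k$ into $R_i$ for each $i$ in the group of that parity which was not called in the round. Choose $q_k$ orthogonal to the earlier $q_j$ and to all queries so far. Choose $q_B$ orthogonal to the output $u$ as well.

A query in round $k$ satisfies all equations numbered above $k$, and its set does not involve equation $k$. The equations of one set involve disjoint coordinates. Its projection is therefore determined by choices already made.

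Each $k$ lies in at least $m/2$ sets $R_i$, and $u_B=0$. If $u$ is within $\varepsilon$ of every set, then
$$2m\varepsilon^2\ge\frac m4\sum_{k=1}^B(u_k-u_{k-1})^2\ge\frac{mu_0^2}{4B}.$$
Hence $h\le\varepsilon(1+\sqrt{8B})\le3\varepsilon\sqrt{B+1}$, contradicting the choice of $B$. ∎

In the remaining instances $K_i=\mathcal H$. By Minty's theorem [2], every nonexpansive $T_i:\mathcal H\to\mathcal H$ equals $2J_i-I$ for a maximal monotone $M_i$. A call then amounts to evaluating $T_i$, and
$$r_i(u)=\tfrac12\|u-T_iu\|,\qquad g_i(u)=\tfrac14\sup_{\|v\|\le2}\big(\|u-T_iv\|^2-\|u-v\|^2\big).\tag{4.1}$$

Let $V$ be finite. A coordinate of $\mathbb R^V$ is *known* once it has been nonzero in some answer $T_iv$. A procedure is *zero-respecting* if its queries are supported on known coordinates. We call a random family $(T_i)$ of nonexpansive self-maps of $\mathbb R^V$, taking finitely many values, **$Q$-hard** if there is $\star\in V$ such that:

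- (a) the maps have a common fixed point $x^*$ with $\|x^*\|\le1/2$;
- (b) $\max_i\|x-T_ix\|_\infty\le3\varepsilon$ implies $x_\star>\varepsilon$;
- (c) for every zero-respecting procedure, $\star$ is known after $Q$ calls with probability at most $1/10$.

**Claim 4.3** *If a $Q$-hard family exists, randomized methods need more than $Q$ calls for strong $\varepsilon$-solutions. The same holds for weak solutions if each coordinate of each $T_ix$ has the form $\pm x_j+\text{constant}$.*

**Proof.** Append coordinates $c_1,\dots,c_{Q+1}$ to obtain a set $V'$. Put $\eta=1/(2\sqrt{Q+1})$ and
$$T_i'(x,c)=(T_ix,\eta,c_1,\dots,c_Q),\qquad z=(x^*,\eta,\dots,\eta).$$
Then $\|z\|\le1$. For every $\xi$ whose last coordinate is zero,
$$\|T_i'\xi-z\|^2\le\|\xi-z\|^2-\eta^2.\tag{4.2}$$

Identify $V'$ with a subset of the coordinates of $\mathbb R^n$ by a uniformly random injection, with $n$ large. Choose $0<\tau\le\varepsilon$ with $6\tau+\tau^2\le\eta^2$, and put $\mu=\tau/\sqrt{|V'|}$. Let $P$ be the projection onto the ball of radius $2$. Define $\Xi(v)\in\mathbb R^{V'}$ by applying $t\mapsto\operatorname{sgn}(t)(|t|-\mu)_+$ to the $V'$-coordinates of $Pv$. This map is nonexpansive.

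Let $\Omega$ be the set of $v$ for which the last coordinate of $\Xi(v)$ vanishes. On $\Omega$ put $\widetilde T_i=T_i'\circ\Xi$. We have
$$\|\Xi(v)-z\|\le\|Pv-z\|+\tau,\qquad\|Pv-z\|\le\min\{3,\|v-z\|\}.$$
So (4.2) gives $\|\widetilde T_iv-z\|\le\|v-z\|$ on $\Omega$. Setting $\widetilde T_iz=z$ thus defines a nonexpansive map on $\Omega\cup\{z\}$. Kirszbraun's theorem [10] extends it to a nonexpansive self-map of $\mathbb R^n$.

Given a method making $Q$ calls, simulate it as follows. At a call $(i,v)$, erase the unknown coordinates of $\Xi(v)$ and return the value of $T_i'$ at the resulting point. This is a zero-respecting procedure, and $c_{Q+1}$ never becomes known.

The simulated history depends on the injection only through the positions of known coordinates. Conditionally on these positions, the family and the random seed, the other positions are uniformly distributed. For each query, and for the output, at most $4/\mu^2$ coordinates of $Pv$ exceed $\mu$ in absolute value. The probability that $\Xi$ is ever nonzero on an unknown coordinate is therefore at most
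$$\frac{4(Q+1)|V'|}{\mu^2(n-|V'|)}\le\frac1{10}$$
for large $n$. Together with (c), this shows that with probability at least $4/5$ the simulation is the true run on $(\widetilde T_i)$, and its output satisfies $u\in\Omega$ and $|u_\star|\le\varepsilon$.

On this event, every $v\in u+\mathbb R^V$ with $\|v\|\le2$ lies in $\Omega$ and satisfies
$$\|(\widetilde T_iv)_V-T_i(v_V)\|\le\varepsilon.$$
If $u$ were a strong $\varepsilon$-solution, taking $v=u$ would give $\|u_V-T_iu_V\|\le3\varepsilon$ for all $i$, contrary to (b).

Suppose instead that $u$ is a weak $\varepsilon$-solution and $(T_ix)_k=\pm x_j+\text{constant}$. Put $\beta=|u_k-(T_iu_V)_k|$. Obtain $v$ from $u$ by changing coordinate $j$ by $\pm1$, with the sign for which $|u_k-(T_iv_V)_k|=1+\beta$. By (4.1),
$$1+\beta-\varepsilon\le\|u-\widetilde T_iv\|\le\sqrt{1+4\varepsilon}\le1+2\varepsilon.$$
Thus $\beta\le3\varepsilon$ for all $i$ and $k$, again contrary to (b). By averaging, on some fixed instance the method succeeds with probability at most $1/5$. ∎

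**Claim 4.4** *For $N\ge2$, both kinds of solution require $\Omega(\varepsilon^{-2})$ calls, even with randomization.*

**Proof.** On $\mathbb R^n$, put $h=1/(2\sqrt n)$ and
$$T_1x=(2h-x_n,x_1,\dots,x_{n-1}),\qquad T_2x=(x_n,x_1,\dots,x_{n-1}).$$
Let the other maps be the identity. All fix $(h,\dots,h)$, and coordinate $n$ is unknown after $n-1$ zero-respecting calls. Under the hypothesis of (b), the first coordinates give $x_n\ge h-3\varepsilon$. So the family is $(n-1)$-hard if $64n\varepsilon^2<1$. Apply Claim 4.3. ∎

This also covers the values $N<5$ omitted in Claim 4.2. We now construct the main hard families.

**The chain.** There are main coordinates $x_0,\dots,x_B$, with $\star=B$ and a target value $h>0$. The map $T_1$ sends $x_0$ to $2h-x_0$. Other indices form disjoint groups of size $m$. Each map leaves unchanged all coordinates on which no action is specified.

A *link* is a pair $(a,b)$, with $0\le a<b\le B$, assigned to a group. Its *owner* is a uniformly random member of that group, chosen independently for different links. The *basic links* $(b-1,b)$ are assigned to two groups according to the parity of $b$. The owner of a basic link interchanges $x_{b-1}$ and $x_b$.

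Basic links allow the main coordinates of an approximate solution to decrease slowly. The next ingredient prevents this.

**A folding map.** Put $\gamma=m^{-1/2}$ and $\varphi=\gamma\pi/8$. On the sector $\Sigma=\{(s,t):0\le t\le s\}$, define
$$G(r\cos\psi,r\sin\psi)=r(\cos\beta\cos\chi,\ \cos\beta\sin\chi,\ \sin\beta),$$
where
$$\chi=\psi+\gamma(\pi/4-\psi),\qquad\beta=\sqrt\gamma\min\{\psi,\pi/4-\psi\}.$$
The curve in parentheses lies on the unit sphere and has squared speed at most $\gamma+(1-\gamma)^2\le1$. By the law of cosines, $G$ is nonexpansive. Extend it to $\mathbb R^2$ by composing with $P_\Sigma$. Then
$$G(h,h)=(h,h,0),\qquad G(s,0)=s_+(\cos2\varphi,\sin2\varphi,0),$$
and
$$G_3(s,t)\ge\tfrac25\sqrt\gamma\min\{t,s-t\}.\tag{4.3}$$
On $\Sigma$, (4.3) follows from $\sin\beta\ge2\beta/\pi$, $r\psi\ge t$ and $r(\pi/4-\psi)\ge(s-t)/\sqrt2$. Outside $\Sigma$, its right side is negative and $G_3\ge0$.

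Let $G^0(s,t)$ be the reflection of $(s_+,t)$ in the line through the origin of angle $\varphi$. This map is nonexpansive and fixes $(h,h\tan\varphi)$. Moreover,
$$G(s,0)=(G^0(s,0),0).\tag{4.4}$$

**Shortcuts.** Let $B=2^L-1$. For $1\le b\le B$, let $n$ be the largest power of two dividing $b$, and add the link $(a,b)$ with $a=b-n$. Assign these *shortcuts* to $L$ new groups, one for each length $n$. Within any group, the intervals $[a,b]$ are disjoint.

Each shortcut has one extra coordinate $\omega$, whose sign is reversed by $T_1$. It also has separate coordinates $c_1,\dots,c_n$ for *each* member of its group. A nonowner acts, using its own $c$, by
$$(x_a,c_1,\dots,c_n)\mapsto\big(G^0(x_a,c_n),c_1,\dots,c_{n-1}\big).$$
The owner acts by
$$(x_a,c_1,\dots,c_{n-1},x_b,\omega)\mapsto(G_1,G_2,c_1,\dots,c_{n-1},G_3),$$
with $G$ evaluated at $(x_a,x_b)$. Every $T_i$ is a direct sum of nonexpansive maps, and so is nonexpansive.

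**Claim 4.5** *With or without shortcuts, property (c) holds whenever $Q\le mB/40$.*

**Proof.** We define a front $f$, initially $0$. A link $(a,b)$ is *active* while $a\le f<b$. A member of its group is *tested* for this link at the $(b-a)$th call to that member made while the link is active. If the tested member is the owner, the link is *crossed* and $f$ becomes $b$.

By induction on the calls, only the following coordinates can be known:

- $x_0,\dots,x_f$;
- the extra coordinates of shortcuts with $b\le f$;
- for an active shortcut, the first $j$ coordinates $c$ of a member that has been called $j$ times while the shortcut is active.

A link with $a>f$ receives and returns zeros, whatever its owner. For an active shortcut, a call preceding the test of a member has $c_{n-1}=c_n=x_b=\omega=0$. By (4.4), its answer is the same whether or not that member is the owner.

All answers are therefore determined by the outcomes of the tests and the owners of links with $b\le f$. Given this information, the owner of an active link is uniform among its untested members.

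Let $X_\lambda$ be the number of tests for a link $\lambda$. Each of its first $\lfloor m/2\rfloor$ tests succeeds with conditional probability at most $2/m$. Hence
$$\Pr(\lambda\text{ is crossed})\le\frac2m\mathbb EX_\lambda+\Pr(X_\lambda>m/2)\le\frac4m\mathbb EX_\lambda.$$
Each group has at most one active link at a time, so $\sum_\lambda(b-a)X_\lambda\le Q$. A crossing advances the front by at most $b-a$. Thus $\mathbb Ef\le4Q/m$ at the end, and $\Pr(f=B)\le1/10$. ∎

**Claim 4.6** *Both kinds of solution require $\Omega(N\varepsilon^{-2/3})$ calls, even with randomization.*

**Proof.** By Claim 4.4 we may assume $N\ge3$. Use only basic links, with $m=\lfloor(N-1)/2\rfloor$ and $h=1/(2\sqrt{B+1})$. The point $(h,\dots,h)$ gives (a). The hypothesis of (b) gives $x_B\ge h-3\varepsilon(B+1)$, which exceeds $\varepsilon$ if $8\varepsilon(B+1)^{3/2}<1$. Take the largest such $B$ and apply Claims 4.3 and 4.5. ∎

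**Claim 4.7** *Strong solutions require $\Omega(\sqrt N\varepsilon^{-2}\log^{-7/2}(1/\varepsilon))$ calls, even with randomization.*

**Proof.** Use basic links and shortcuts. To obtain a common fixed point, set all main coordinates equal to $h$ and all $\omega$ equal to $0$. For nonowners set $c_j=h\tan\varphi$. For owners set $c_1=\dots=c_{n-1}=h$ and $c_n=0$.

The lengths of the shortcuts sum to $L2^{L-1}$, and $m\tan^2\varphi\le m\gamma^2=1$. So this point has squared norm at most $h^22^L(L+1)$. Thus (a) holds with
$$h=\tfrac12\big(2^L(L+1)\big)^{-1/2}.$$

Assume the hypothesis of (b), and put $\zeta=15\varepsilon m^{1/4}$. The map $T_1$ and the basic links give $x_0\ge h-\zeta$ and $x_b\ge x_{b-1}-\zeta$. For a shortcut, $T_1$ gives $|\omega|\le3\varepsilon$, and its owner then gives $G_3(x_a,x_b)\le6\varepsilon$. By (4.3),
$$\min\{x_b,x_a-x_b\}\le\zeta.\tag{4.5}$$

Suppose that $h>(L+3)\zeta$. Let $\nu(b)$ be the number of ones in the binary expansion of $b$. We show by induction that
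$$x_b\ge h-(1+\nu(b))\zeta.$$
This holds for $b=0$. For $b\ge1$, the induction hypothesis gives
$$x_b\ge x_{b-1}-\zeta\ge h-(L+2)\zeta>\zeta.$$
So (4.5) forces $x_b\ge x_a-\zeta$. Since $\nu(a)=\nu(b)-1$, the induction is complete. In particular $x_B>\varepsilon$. Thus (b) holds whenever
$$900\cdot2^L(L+3)^3\sqrt m\,\varepsilon^2<1.$$

It remains to choose the parameters. Put $\Gamma=\lceil2\log_2(1/\varepsilon)\rceil$ and $m=\lfloor N/\Gamma\rfloor$. If $m=0$, the claim follows from Claim 4.4. Otherwise let $L$ be the largest integer with
$$900\cdot2^L\Gamma^3\sqrt m\,\varepsilon^2<1.$$
If $L<1$, then $\sqrt N\varepsilon^{-2}\Gamma^{-7/2}=O(N)$, and Claim 4.6 suffices.

If $L\ge1$, note that $L+3\le\Gamma$. Hence (b) holds, and the construction uses $1+(L+2)m\le N$ maps. By Claims 4.3 and 4.5, the complexity is at least
$$\frac{m(2^L-1)}{40}=\Omega\big(\sqrt m\,\varepsilon^{-2}\Gamma^{-3}\big)=\Omega\big(\sqrt N\varepsilon^{-2}\Gamma^{-7/2}\big).\qquad∎$$

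This completes the proofs of Theorems 4.1 and 1.4.

## 5 Applications

### 5.1 The Convex Feasibility Problem and finite maxima

Let $f_1,\dots,f_N:\mathcal H\to\mathbb R$ be convex and $1$-Lipschitz. In this subsection, a call returns the value and a subgradient $\xi$ of one $f_i$ at one point $x$.

Fix a level $t$. If $f_i(x)\le t$, put $C_i(x)=\mathcal H$. Otherwise put
$$C_i(x)=\{z:\langle\xi/\|\xi\|,z-x\rangle\le t-f_i(x)\},$$
using any unit vector if $\xi=0$. This set contains $\{f_i\le t\}$ and has depth $(f_i(x)-t)_+$. So Theorem 3.4 solves, to accuracy $\varepsilon$, any system $f_i\le t$ that is feasible in the unit ball. This is the setting of subgradient projection methods [7]. The level need not be known in advance.

**Corollary 5.1** *For $0<\varepsilon\le1$, the function $f=\max_if_i$ can be minimized over the unit ball to accuracy $\varepsilon$ with (3.2) calls deterministically, or with an expected number (3.3) of calls by a randomized method that never errs. For small $\varepsilon$ and large dimension, every deterministic method needs $\Omega(N\varepsilon^{-1}+\varepsilon^{-2})$ calls.*

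**Proof.** The minimum lies in $[f(0)-1,f(0)]$. For $t$ in this interval, run the algorithm with the probes above, and abort as soon as $D$ misses the unit ball. An abort proves that the minimum exceeds $t$.

Feasibility was used in Theorem 3.4 only to keep the iterates in the unit ball. So a run that does not abort returns a point where $f-t$ is at most the prescribed accuracy. All depths are at most $2$. If an aborting cut is credited with the square of its depth, the total gain is at most $5$, and the cost estimates change only by constants.

Given an interval $[l,l+3\eta]$ containing the minimum, use level $l+\eta$ and accuracy $\eta$. Either outcome shortens the interval by the factor $2/3$, and we retain a point whose value is at most its upper end. The costs of the successive runs are bounded by geometric series.

For the lower bound, apply Claim 4.2 to $f_i=\operatorname{dist}(\cdot,K_i)$, whose values and subgradients are computed from projections. The term $\varepsilon^{-2}$ is classical already for one function [13]. ∎

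The randomized bound removes the factor $\log^2(1/\varepsilon)$ from the total number of calls in [1, Theorem 4].

### 5.2 Lipschitz mappings and the Common Fixed Point Problem

By (4.1), the last row of Theorem 1.4 also bounds the randomized complexity of finding $u$ in the unit ball with $\max_i\|u-T_iu\|\le\varepsilon$, for nonexpansive maps with a common fixed point in that ball.

The same row holds for the explicit evaluations of Example 1.3. Indeed, take $K_i=\mathcal H$ and $A_i=(I-T_i)/10$. This mapping is monotone and $\frac15$-Lipschitz, and evaluating it is equivalent to evaluating $T_i$. Its residual satisfies $\|A_iu\|\le\frac65r_i(u)$, so $\|u-T_iu\|\le12r_i(u)$.

Nonlinearity is essential for the factor $\sqrt N$. If every $M_i$ has an affine graph, then $r_i$ is convex and $1$-Lipschitz. By Claim 2.1, Theorem 3.4 applies with $e_i=r_i/2$, and strong solutions cost only (3.2) or (3.3).

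### 5.3 The Best Approximation Problem

The strong convergence obtained in [6] can be kept without changing the order of the cost.

**Corollary 5.2** *Run any of the three versions of Algorithm 3.1 for the CSVIP with accuracies $2^{-j}$, $j=1,2,\dots$, keeping $D$ between runs. The iterates and the outputs converge strongly to $P_F0$, almost surely in the randomized cases. The total cost, or expected cost, up to accuracy $\varepsilon$ satisfies the corresponding upper bound of Theorem 1.4.*

**Proof.** The arguments of Section 3 allow any initial closed convex set $D\supseteq F$, and the costs sum geometrically. By (2.2), the iterates form a Cauchy sequence. Its limit $\bar x$ satisfies $\|\bar x\|\le\|P_F0\|$. The outputs are averages of later and later iterates, so they also converge to $\bar x$. Continuity of the residuals and Claim 2.1 give $\bar x\in F$. Hence $\bar x=P_F0$. ∎

### 5.4 Implementation

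Only $O(\log N)$ half-spaces are needed at a time in Theorems 3.4 and 3.5. Call each of the following a *block*:

- a dyadic interval of positions in a deterministic sweep;
- a randomized trial;
- a dyadic interval of sweeps, when probes are shifted.

Put $W(x)=\{z:\langle x,z-x\rangle\ge0\}$. At a cut, project $0$ onto the intersection of $C_i(x)$, $W(x)$ and the sets $W(\bar x)$, where $\bar x$ runs over the initial iterates of the $O(\log N)$ current blocks.

By induction, all these sets contain $F$. A cut of depth $\delta$ still gains at least $\delta^2$, and two iterates in a block of gain $\phi$ are within $2\sqrt\phi$ of each other. These are the only consequences of (2.2) needed in Claim 2.2 and Section 3, so only the constants change.

Our bounds count calls. We have not optimized the arithmetic needed for the projections or for the ordering (3.1), and we have not determined the exact logarithmic factors in Theorem 1.4.

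## References

[1] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Stochastic bias-reduced gradient methods, *Advances in Neural Information Processing Systems* **34** (2021); arXiv:2106.09481.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] X. Cai, A. Alacaoglu and J. Diakonikolas, Variance reduced Halpern iteration for finite-sum monotone inclusions, *International Conference on Learning Representations*, 2024.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Mathematical Programming* **184** (2020), 71–120.

[5] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: Near-optimal minimization of the maximal loss, *Conference on Learning Theory*, 2021; arXiv:2105.01778.

[6] Y. Censor, A. Gibali, S. Reich and S. Sabach, Common solutions to variational inequalities, *Set-Valued and Variational Analysis* **20** (2012), 229–247.

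[7] Y. Censor and A. Lent, Cyclic subgradient projections, *Mathematical Programming* **24** (1982), 233–235.

[8] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM* **42** (1995), 488–499.

[9] E. Gladin, A. Popova and G. Babinskii, Sampled-max subgradient method for convex finite-max optimization, arXiv:2609.32872, 2026.

[10] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fundamenta Mathematicae* **22** (1934), 77–108.

[11] F. Lieder, On the convergence rate of the Halpern-iteration, *Optimization Letters* **15** (2021), 405–418.

[12] Y. Lu, W. Guo and C. De Sa, GraB: Finding provably better data permutations than random reshuffling, *Advances in Neural Information Processing Systems* **35** (2022).

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

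[14] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proceedings of Machine Learning Research* **162** (2022), 17420–17457.

[15] M. V. Solodov and B. F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, *Mathematical Programming* **87** (2000), 189–202.

[16] W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *Journal of Mathematical Analysis and Applications* **341** (2008), 276–286.

[17] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM Journal on Control and Optimization* **38** (2000), 431–446.

[18] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems* **29** (2016).

[19] Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038, 2026.
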